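\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Dep}{\mathrm{Dep}}
\newcommand{\bp}{\bar\pi}
\newcommand{\eps}{\varepsilon}
\newcommand{\prf}[1]{\noindent\textit{#1.} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\title{Lower bounds for the dependence between the layers of a multilayer neutron detector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Poisson beam produces independent counting processes in the layers of a multilayer neutron detector. We determine how nearly independent the layers can be for other beams. The beam is any finite point process, each of $k\ge2$ layers absorbs the neutrons that reach it independently with probability $p$, and distances are measured in total variation.

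The distance of the layers from independence is at least $c(1-p)$ times the distance of the detected beam from the nearest, possibly inhomogeneous, Poisson process, with an absolute constant $c>0$. The best factor tends to $1$ as $p\to0$ and $k\to\infty$.

For the incident beam the escaping neutrons matter. Among beams with mean count at most $N$ whose layers are within $\eps$ of independence, the largest distance from a Poisson process is asymptotic to $e^{2m}\eps$, where $m=N(1-p)^k$. This holds as $N\to\infty$ and $p,\eps\to0$, with $m$ bounded and $\log(1/\eps)=o(N)$. For fixed $p$ and $N\to\infty$, near independence forces a nearly Poisson beam if and only if $k\ge\log N/|\log(1-p)|-O(1)$. For fixed $N$, $p$ and $k$ no bound linear in $\eps$ holds, and we find the logarithmic asymptotics of the extra factor.
\end{abstract}

\section{Introduction}

A multilayer neutron detector records in which of its boron-coated layers each neutron is captured. Anevski \textit{et al.} (2016) used these counts to estimate the wavelength of a monochromatic beam, and Anevski \& Pastukhov (2018) treated finitely many wavelengths. Both likelihoods rest on Lemma 1 of the first paper: if the beam is a Poisson process, then the layers record independent Poisson processes.

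In their conclusions Anevski \textit{et al.} (2016) consider giving up the Poisson assumption. They suggest testing it on data, and they suggest that for other beams one might go on treating the layers as independent. This raises the question of how far their lemma can be extended. Is there a beam whose layers are much closer to independence than the beam is to a Poisson process?

Exact independence characterises the Poisson process. For counts this goes back to Moran (1952), and for processes to Fichtner (1975), see also Nehring (2014). Assun\c{c}\~ao \& Ferrari (2007) base a statistical test on it. Stability theorems for characterisations of the one-dimensional Poisson distribution were given by Lukacs \& Beer (1975) and Panaretos \& Shimizu (1985). A detector, however, receives some $10^5$ neutrons per run and may record their arrival times. We therefore need bounds for whole processes that are uniform in the intensity.

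The closest results of that kind come from quantum information. Harrow \& Montanaro (2013) and Soleimanifar \& Wright (2022) proved that a unit tensor which nearly factorises across random bipartitions is close to a product, in any dimension. Bri\"et \textit{et al.} (2026) obtained a corresponding theorem for coherent states, cf.\ also Iyer \textit{et al.} (2026). Bao \textit{et al.} (2026) showed that grouping the factors at random into many blocks changes the best overlap with a product only slightly. The square root of a Poisson law is a coherent state, so such theorems control Hellinger distances. In total variation they lose a square root, and they do not allow for undetected particles. We use the theorem of Soleimanifar \& Wright (2022) as a first step.

We obtain two main results, which to our knowledge are new. The first is a linear lower bound, in total variation, for the dependence between the layers in terms of the distance of the detected beam from a Poisson process. It needs no assumptions on the beam beyond finiteness, and its constant tends to the best possible value $1$ for many thin layers. In that limit no model with independent layers improves on the best Poisson model. The second result concerns the incident beam. For a bright beam and thin layers the sharp constant becomes $e^{-2m}$, where $m$, assumed bounded, is the expected number of neutrons that escape from the detector.

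Section \ref{sec:model} describes the model. Section \ref{sec:bounds} states the bound for the detected beam, Theorem \ref{th:split}, and those for the incident beam, Theorems \ref{th:bright} and \ref{th:fixed}. Section \ref{sec:example} presents an extremal beam and evaluates it for realistic parameters. Section \ref{sec:concl} discusses the results and their limits. The proofs are collected in the Appendix.

\section{Scheme of the detector for a general beam}\label{sec:model}

Let $S$ be a non-empty compact metric space. One may take $S=[0,t]$ if arrival times are recorded, and $S=\{1,\dots,n\}$ for the counts from $n$ runs. A \emph{beam} is the law $P$ of a point process $\eta$ on $S$ with an almost surely finite number $|\eta|$ of points. Multiple points are allowed. We write $\Pi_\nu$ for the Poisson law with finite intensity measure $\nu$, which may have atoms. Let $\|\sigma\|$ be the total mass of $|\sigma|$ for a signed measure $\sigma$, and put
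\[
d(P,P')=\tfrac12\|P-P'\|,\qquad \delta(P)=\inf_\nu d(P,\Pi_\nu).
\]

Let $\pi=(\pi_1,\dots,\pi_k)$, $k\ge2$, be positive probabilities with sum one, and let $\bp=\max_i\pi_i$. Assign each point of $\eta$ independently to part $i$ with probability $\pi_i$. Denote the parts by $X_1,\dots,X_k$ and their joint law by $\Delta_\pi P$. Their distance from independence is
\[
D_\pi(P)=\inf_{Q_1,\dots,Q_k}d(\Delta_\pi P,\,Q_1\otimes\dots\otimes Q_k),
\]
where the $Q_i$ are arbitrary laws of finite point processes. Since $\Delta_\pi\Pi_\nu=\bigotimes_i\Pi_{\pi_i\nu}$,
\begin{equation}\label{eq:trivial}
D_\pi(P)\le\delta(P).
\end{equation}

In the detector, a neutron that reaches a layer is absorbed there with probability $p\in(0,1)$, independently of everything else. Put
\begin{equation}\label{eq:par}
r=(1-p)^k,\qquad q=1-r,\qquad \pi_i=\frac{p(1-p)^{i-1}}{q},\qquad \kappa=\frac{1+r}{1-r}.
\end{equation}
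Thus $r$ is the probability of escape. The \emph{detected beam} is $T_qP$, where $T_q$ keeps each point independently with probability $q$. The layers have joint law $\Delta_\pi T_qP$, and we measure their dependence by
\[
\Dep(P)=D_\pi(T_qP).
\]

\section{Lower bounds for the dependence}\label{sec:bounds}

\subsection{The detected beam}

We want to reverse (\ref{eq:trivial}). In the next two lemmas $o(1)$ denotes a quantity that tends to zero as $\bp\to0$, uniformly in everything else, including the size of $S$. The first lemma gives the reverse inequality with an additive error.

\begin{lem}\label{lem:add}
If $S$ is finite, then $\delta(P)\le D_\pi(P)+o(1)$.
\end{lem}

An additive error is useless when $\delta(P)$ is very small, and in that case we linearise. For finite $S$ and strictly positive $\nu$, let $\E$ denote expectation when the $X_i\sim\Pi_{\pi_i\nu}$ are independent and $\eta=\sum_iX_i$. For $h:S\to\mathbb R$ put $I(h)=\sum_{x}h(x)(\eta(x)-\nu(x))$.

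\begin{lem}\label{lem:lin}
Let $f=f(\eta)$ and $G=\sum_ig_i(X_i)$, where $\E g_i(X_i)=0$, $\E|f|\le1$ and $\E|G|\le1$. Then there is a function $h$ with
\[
\E|f-I(h)|\le\E|f-G|+o(1).
\]
\end{lem}

In $L^2$ this would follow by conditioning on $\eta$. In $L^1$ it does not, because $G$ may be carried by the rare event that two particular points fall in the same part, and then $\E[G|\eta]$ is far from linear. The proof shows that such terms cannot help to approximate $f$.

Let $\gamma(\pi)$ be the largest constant such that $D_\pi(P)\ge\gamma(\pi)\delta(P)$ for all $S$ and all $P$.

\begin{theorem}\label{th:split}
\textup{(a)} $\gamma(\pi)\to1$ as $\bp\to0$.

\textup{(b)} There is an absolute constant $c_0>0$ such that, for every $\pi$,
\[
c_0(1-\bp)\le\gamma(\pi)\le1-\bp^2 .
\]
\end{theorem}

For the weights (\ref{eq:par}) we have $(1-p)/2\le1-\bp\le1-p$ and $\bp\le p+1/k$. This gives the following.

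\begin{cor}\label{cor:det}
Every beam satisfies
\[
\gamma(\pi)\,\delta(T_qP)\le\Dep(P)\le\delta(T_qP).
\]
Here $c_0(1-p)/2\le\gamma(\pi)\le2(1-p)$, and $\gamma(\pi)\to1$ as $p\to0$ and $k\to\infty$.
\end{cor}

\subsection{The incident beam and the number of layers}

To pass from $T_qP$ to $P$ we undo the thinning. The alternating series that does this is well known in photon counting, cf.\ Kiss \textit{et al.} (1995). Truncating it as in Bonferroni's inequalities gives a bound that involves only the detected beams.

\begin{lem}\label{lem:inv}
For all beams $P,P'$ and all integers $n\ge1$,
\[
d(P,P')\le\kappa^n\bigl\{d(T_qP,T_qP')+T_qP'(|\eta|\ge n)\bigr\}.
\]
\end{lem}

For a given $S$ and $N>0$ define
\[
\omega(\eps)=\sup\{\delta(P):\ \E_P|\eta|\le N,\ \Dep(P)\le\eps\},\qquad m=N(1-p)^k .
\]

\begin{theorem}\label{th:bright}
Let $N\to\infty$, and let $p$, $k$ and $\eps$ depend on $N$, with $\eps\to0$ and $\log(1/\eps)=o(N)$.

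\textup{(a)} $\omega(\eps)\ge(1-o(1))\min\{\tfrac12,\,e^{2m}\eps\}$.

\textup{(b)} If $m$ is bounded and $p$ is bounded away from $1$, then
\[
\omega(\eps)\le(1+o(1))\,e^{2m}\eps/\gamma(\pi).
\]
In particular, if $m$ is bounded and $p\to0$, then $\omega(\eps)=(1+o(1))e^{2m}\eps$.
\end{theorem}

\begin{cor}\label{cor:layers}
Fix $p$, and let $k=k_N\ge2$ with $N\to\infty$. The implication
\[
\Dep(P_N)\to0\quad\Longrightarrow\quad\delta(P_N)\to0
\]
holds for all sequences of beams with $\E_{P_N}|\eta|\le N$ if and only if
\[
k_N\ge\frac{\log N}{|\log(1-p)|}-O(1).
\]
\end{cor}

Some restriction on how small $\eps$ may be is needed in Theorem \ref{th:bright}(b). The next result shows that for a fixed detector $\omega(\eps)/\eps$ is unbounded.

\begin{theorem}\label{th:fixed}
For fixed $N$, $p$ and $k$, as $\eps\to0$,
\[
\log\frac{\omega(\eps)}{\eps}=\left(\log\frac{1+(1-p)^k}{1-(1-p)^k}+o(1)\right)\frac{\log(1/\eps)}{\log\log(1/\eps)} .
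\]
\end{theorem}

\section{An extremal beam}\label{sec:example}

Let $\nu$ have total mass $N\ge80$, and for $0\le a\le1$ put
\[
P_a=(1-a)\Pi_\nu+a\,\Pi_\nu(\,\cdot\mid|\eta|\text{ is even}).
\]
The mean count is $(1-a)N+aN\tanh N\le N$. We show in the Appendix that
\begin{equation}\label{eq:even}
\Dep(P_a)\le\tfrac12\,a\,e^{-2m},\qquad \delta(P_a)\ge\tfrac12\,(a-e^{-N}).
\end{equation}
The escaping neutrons randomise the parity of the detected count. The factor $e^{-2m}$ is familiar from the damping of superpositions of coherent states, cf.\ Walls \& Milburn (1985). Theorem \ref{th:bright}(b) says that, in its regime and for thin layers, no other departure from the Poisson model is hidden more effectively.

Anevski \textit{et al.} (2016) simulate runs with $N=10^5$ and $p=0.05$, $0.07$, $0.1$, and conclude that 10--20 layers suffice for estimating the wavelength. For $p=0.1$ and $k=20$ we have $m>12000$. The beam $P_1$ is then at distance at least $0.49$ from every Poisson process, although its layers are within $e^{-24000}$ of independence. To bring $m$ below one requires 225, 159 and 110 layers for the three values of $p$.

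\section{Conclusions}\label{sec:concl}

The independence of the layers does not extend beyond Poisson beams, even approximately, except through the neutrons that escape. For many thin layers, the error of the best model with independent layers is asymptotically that of the best Poisson model. Any such gain for the incident beam is governed, in the regime of Theorem \ref{th:bright}, by the expected number of escaping neutrons and not by their fraction.

These are statements about the law of the data. They do not say that every estimator derived from a product likelihood is poor. For any beam the layer counts are multinomial given their sum, and the estimator of $p$ in Anevski \textit{et al.} (2016) maximises this conditional likelihood.

We have not computed $c_0$ or the rate of convergence in Theorem \ref{th:split}(a). It also remains to find the sharp exponent in $\omega(\eps)$ when $N\to\infty$ with the escape probability $r$ fixed.

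\section{Appendix}

Until the proof of Theorem \ref{th:split} the set $S$ is finite, so that configurations are vectors $y\in\Omega=\{0,1,\dots\}^S$.

\subsection{Square roots of Poisson laws}

Let $K(y_1,\dots,y_k)$ be the probability that $y=\sum_iy_i$ is split into $y_1,\dots,y_k$. The map
\[
(J_\pi\psi)(y_1,\dots,y_k)=\psi(y)K(y_1,\dots,y_k)^{1/2}
\]
is an isometry from $\ell^2(\Omega)$ into $\ell^2(\Omega)^{\otimes k}$, and $J_\pi\sqrt P=\sqrt{\Delta_\pi P}$. Splitting in stages corresponds to composing these maps. Put $e_\nu=\sqrt{\Pi_\nu}$. The multinomial theorem gives
\begin{equation}\label{eq:coh}
J_\pi^*(e_{\nu_1}\otimes\dots\otimes e_{\nu_k})=c\,e_\nu,\qquad \sqrt{\nu(x)}=\sum_i\sqrt{\pi_i\nu_i(x)},\qquad 0<c\le1 .
\end{equation}

The next lemma is a version of the known robustness of the coherent state test, cf.\ Bri\"et \textit{et al.} (2026). We derive the form that we need from Theorem 15 in the arXiv version of Soleimanifar \& Wright (2022), which reads as follows. Let $\Psi$ be a unit vector in a tensor product of $n$ finite-dimensional Hilbert spaces, and let $\theta$ be its largest absolute inner product with a unit product vector. Let $\mathsf S_A$ exchange the factors in $A$ between two copies of the space. Then
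\begin{equation}\label{eq:SW}
2^{-n}\sum_{A\subseteq\{1,\dots,n\}}\langle\Psi\otimes\Psi,\mathsf S_A(\Psi\otimes\Psi)\rangle\le\frac{2+\theta^4}{3}.
\end{equation}

\begin{lem}\label{lem:two}
Let $\psi,\varphi_1,\varphi_2\ge0$ be unit vectors, let $\frac14\le\alpha\le\frac34$, and put $t=\langle J_{(\alpha,1-\alpha)}\psi,\varphi_1\otimes\varphi_2\rangle$. Then $\sup_\nu\langle\psi,e_\nu\rangle\ge1-24(1-t)$.
\end{lem}

\prf{Proof}
By continuity we may assume that $\psi$ is supported on configurations with at most $n_0$ points. Identify $\psi$ with the polynomial $F(z)=\sum_y\psi(y)z^y/\sqrt{y!}$. The inner product of such polynomials is invariant under orthogonal changes of variables, and $J_\pi F=F(\sum_i\sqrt{\pi_i}z_i)$.

Put $u=(z+z')/\sqrt2$ and $v=(z-z')/\sqrt2$, and write $F(z)F(z')=\sum_jF_j(u,v)$ with $F_j$ homogeneous of degree $j$ in $v$. The numbers $w_j=\|F_j\|_2^2$ have sum one. For $\Psi=J_\pi\psi$, the map $\mathsf S_A$ changes the signs of the $v_i$ with $i\in A$. It therefore replaces $v=\sum_i\sqrt{\pi_i}v_i$ by $(1-2\pi(A))v$ plus an orthogonal variable. Hence
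\begin{equation}\label{eq:swap}
\langle\Psi\otimes\Psi,\mathsf S_A(\Psi\otimes\Psi)\rangle=\sum_jw_j(1-2\pi(A))^j .
\end{equation}
For $\pi=(\alpha,1-\alpha)$ and $A=\{1\}$, the left side is the sum of the fourth powers of the singular values of $\Psi$, so it is at least $t^4$. The right side is at most $w_0+(1-w_0)/2$. Thus $1-w_0\le8(1-t)$. For $n$ equal parts, the average of (\ref{eq:swap}) over $A$ is at least $w_0$. By (\ref{eq:SW}), the corresponding inner product $\theta_n$ satisfies
\[
\theta_n\ge\theta_n^4\ge1-24(1-t).
\]

It remains to show that $\limsup_n\theta_n\le\sup_\nu\langle\psi,e_\nu\rangle$. As $\Psi\ge0$, the value $\theta_n$ is attained at $\sqrt Q$ for a product law $Q=\bigotimes_iQ_i$. Let $s_i$ be the $Q_i$-probability of exactly one point. Along those $n$ for which $\sum_is_i>n^{1/4}$, the $Q$-probability of at most $n_0$ points tends to zero, and so does $\theta_n$.

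For the other $n$, the set $B=\{i:s_i>n^{-1/2}\}$ has at most $n^{3/4}$ elements. Define $Q_i'$ by moving mass to the empty configuration: all mass if $i\in B$, and the mass of configurations with several points if $i\notin B$. Then $Q\le Q'=\bigotimes_iQ_i'$ on the event that no part has two points and the parts in $B$ are empty. Under $\Psi^2$ this event fails with probability at most $n_0^2/n+n_0n^{-1/4}$. So $\theta_n\le\langle\Psi,\sqrt{Q'}\rangle+o(1)$ as $n\to\infty$.

Passing to the sum of the parts does not decrease this inner product, by the Cauchy--Schwarz inequality. Under $Q'$ the sum is within $\sum_{i\notin B}s_i^2\le n^{-1/4}$ of a Poisson law, by Le Cam's inequality. Since $\|\sqrt P-\sqrt{P'}\|_2^2\le\|P-P'\|$, the claim follows.
\eop

The following lemma is a counterpart for coherent states of the grouping theorem of Bao \textit{et al.} (2026).

\begin{lem}\label{lem:many}
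For unit vectors $\varphi_i\ge0$ there are $c\in[0,1]$ and a strictly positive $\nu$ such that $\|J_\pi^*(\bigotimes_i\varphi_i)-c\,e_\nu\|_2=o(1)$, uniformly as $\bp\to0$.
\end{lem}

\prf{Proof}
Let $l$ be the largest integer with $\bp\le4^{-l}$, so that $l\to\infty$. A group of indices of weight at least $4\bp$ can be divided into two groups with relative weights in $[\frac14,\frac34]$. Starting from $\{1,\dots,k\}$, we obtain a binary tree with levels $0,\dots,l$.

For a node $A$ put $F_A=J^*(\bigotimes_{i\in A}\varphi_i)$, using the weights $\pi_i/\pi(A)$. This vector is non-negative and non-zero, with norm at most one. If $A$ has children $A',A''$, then $F_A=J^*_{(\alpha,1-\alpha)}(F_{A'}\otimes F_{A''})$. Put
\[
t_A=\frac{\|F_A\|_2}{\|F_{A'}\|_2\|F_{A''}\|_2}\le1 .
\]
The vector $F$ at the root has norm at most $\prod_At_A$. If $\|F\|_2\le1/l$, take $c=0$. Otherwise $\sum_A(1-t_A)\le\log l$, and on one of the levels $0,\dots,l-1$ this sum is at most $(\log l)/l$.

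Apply Lemma \ref{lem:two} to $\psi_A=F_A/\|F_A\|_2$, with $t=t_A$, at every node of that level. We obtain measures $\nu_A$ with
\[
\Bigl\langle\bigotimes_A\psi_A,\bigotimes_Ae_{\nu_A}\Bigr\rangle\ge1-\frac{25\log l}{l}.
\]
Now $F=(\prod_A\|F_A\|_2)\,J^*(\bigotimes_A\psi_A)$, with the weights $\pi(A)$ of this level. Since $J^*$ is a contraction, (\ref{eq:coh}) gives the result. By continuity $\nu$ can be made strictly positive.
\eop

\prf{Proof of Lemma \ref{lem:add}}
Consider any sequence of sets $S$, weights $\pi$ with $\bp\to0$, beams $P$ and product laws $Q=\bigotimes_iQ_i$. Put $a=1-d(\Delta_\pi P,Q)$. We must show that $a\le1-\delta(P)+o(1)$. Passing to subsequences, we may assume that $a\ge a_0>0$.

Take $c$ and $\nu$ from Lemma \ref{lem:many} with $\varphi_i=\sqrt{Q_i}$. Put $f=dP/d\Pi_\nu$, $L_i=dQ_i/d\Pi_{\pi_i\nu}$ and $L=\prod_iL_i(X_i)$. For square integrable $Y=Y(X_1,\dots,X_k)$ we have
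\begin{equation}\label{eq:cond}
J_\pi^*\Bigl(Y\cdot\bigotimes_ie_{\pi_i\nu}\Bigr)=\E[Y|\eta]\,e_\nu .
\end{equation}
Thus $\E[\sqrt L|\eta]=c+o(1)$ in $L^2$. It follows that $a=\E\min(f,L)\le\E\sqrt{fL}\le c+o(1)$, and hence that $\prod_i\E\sqrt{L_i}\ge a_0/2$ eventually. Therefore
\[
\sum_i\E(\sqrt{L_i}-1)^2\le b:=2\log(2/a_0).
\]

Fix $M\ge4$ and let $Z=\{\max_iL_i>M\}$, so that $\PP(Z)\le4b/M$. The variable $Y=\E[\sqrt L\one_Z|\eta]$ lies between $0$ and $\E[\sqrt L|\eta]$. Hence $\E Y^2\le c\,\E Y+o(1)\le\PP(Z)^{1/2}+o(1)$, and
\begin{equation}\label{eq:high}
\E[\min(f,L)\one_Z]\le\E[\sqrt f\,Y]\le(4b/M)^{1/4}+o(1).
\end{equation}

Outside $Z$ we have $L=L':=\prod_iL_i'$, where $L_i'=\min(L_i,M)$. Since
\[
\E(L_i')^2\le1+(\sqrt M+1)^2\,\E(\sqrt{L_i}-1)^2,
\]
the product of the $L^2$ norms of the $L_i'$ is bounded. Apply Lemma \ref{lem:many} again, to the normalised vectors $L_i'e_{\pi_i\nu}$. By (\ref{eq:cond}), $\E[L'|\eta]$ is within $o(1)$ in $L^2$ of a non-negative multiple of some $e_{\nu'}/e_\nu$. That function has the form $c'\,d\Pi_{\nu''}/d\Pi_\nu$ with $\nu''=\sqrt{\nu\nu'}$. As $\E L'\le1$, we have $c'\le1+o(1)$. Jensen's inequality now gives
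\[
\E\min(f,L')\le\E\min(f,\E[L'|\eta])\le1-d(P,\Pi_{\nu''})+o(1)\le1-\delta(P)+o(1).
\]
Add (\ref{eq:high}) and then let $M\to\infty$.
\eop

\subsection{The linearised problem}

Put $\mathcal E_\nu(h)=\prod_xe^{-\nu(x)h(x)}(1+h(x))^{\eta(x)}$. For $h\ge-1$ this is the density of $\Pi_{(1+h)\nu}$ with respect to $\Pi_\nu$. It generates the orthogonal Charlier polynomials, and
\[
\E\,\mathcal E_\nu(h)\mathcal E_\nu(h')=e^{\sum_x\nu hh'},\qquad
\E[\mathcal E_{\pi_i\nu}(h)(X_i)|\eta]=\mathcal E_\nu(\pi_ih).
\]
So conditioning on $\eta$ maps the orthonormal polynomials of degree $j$ in $X_i$ to $\pi_i^{j/2}$ times those in $\eta$. Consequently, for square integrable $u_i=u_i(X_i)$,
\begin{gather}
\Var\,\E[u_i|\eta]\le\bp\,\E u_i^2,\label{eq:var}\\
\E\Bigl(\E\Bigl[\sum_iu_i\Big|\eta\Bigr]-\ell\Bigr)^2\le\Bigl(\sum_i\pi_i(\E u_i^2)^{1/2}\Bigr)^2\le\bp\sum_i\E u_i^2,\label{eq:aff}
\end{gather}
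where $\ell$ is the projection of $\sum_iu_i$ onto the affine functions of $\eta$.

We also need a classical type of estimate, cf.\ Johnson \& Schechtman (1989).

\begin{lem}\label{lem:sum}
Let $a,M>0$, and let $\xi_i$ be independent and centred with $\E|\sum_i\xi_i|\le a$. Then
\[
\sum_i\E\,\xi_i^2\one\{|\xi_i|\le M\}\le3a(M+3a),\qquad
\sum_i\E|\xi_i|\one\{|\xi_i|>M\}\le3a\Bigl(1+\frac{3a}M\Bigr).
\]
If $\E|I(h)|\le a$, then the same two bounds hold for $\sum_{|h|\le M}\nu h^2$ and $\sum_{|h|>M}\nu|h|$.
\end{lem}

\prf{Proof}
Let $R=(\sum_j\xi_j^2)^{1/2}$, and let $R_i$ be the same expression without $\xi_i$. Symmetrisation and Khintchine's inequality give $\E R\le2\sqrt2a\le3a$. We have $R\ge\sum_i\xi_i^2/(|\xi_i|+R_i)$. Jensen's inequality in $R_i$ then yields $\sum_i\E[\xi_i^2/(|\xi_i|+3a)]\le3a$, which implies both bounds.

For $I(h)$, write $\eta$ as a sum of $n$ independent processes with law $\Pi_{\nu/n}$. In the last inequality keep only the events that a summand has exactly one point, and let $n\to\infty$. This gives $\sum_x\nu h^2/(|h|+3a)\le3a$.
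\eop

\prf{Proof of Lemma \ref{lem:lin}}
We write $G=A+V_1+R$, up to $o(1)$ in $L^1$, where $\E[A+V_1|\eta]$ is nearly affine and $R$ is nearly disjoint from $f$.

$(i)$ \emph{Small values.} Let $M=\bp^{-1/4}$, which we may assume is at least $3$. Put $a_i=g_i\one\{|g_i|\le M\}$, $b_i=g_i-a_i$, $A=\sum_ia_i$ and $B=\sum_ib_i$. By Lemma \ref{lem:sum},
\[
\sum_i\E a_i^2\le6M,\qquad\sum_i\E|b_i|\le6,\qquad\sum_i\PP(b_i\ne0)\le6/M.
\]
By (\ref{eq:aff}), $\E[A|\eta]$ is within $o(1)$ of an affine function. Moreover $\E|A-a_i|\le\E|G-g_i|+6\le7$, and $a_i=0$ when $b_i\ne0$. Independence gives
\begin{equation}\label{eq:A}
\E|A|\one\{b_i\ne0\text{ for some }i\}\le42/M=o(1).
\end{equation}

$(ii)$ \emph{The sites responsible for large values.} Let $W=\sum_i\sqrt{|b_i|}$. Then $\E W\le6/\sqrt M$ and $\Var\,W\le6$. By (\ref{eq:aff}), $\E[W|\eta]=I(w)+o(1)$ in $L^2$ for some $w$ with $\sum_x\nu w^2\le6$. Since $W\ge0$, it follows that $\E|I(w)|=o(1)$. Put $U=\{x:|w(x)|>1\}$. Lemma \ref{lem:sum} with threshold $1$ shows that
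\[
\sum_{x\notin U}\nu w^2=o(1),\qquad\nu(U)\le\sum_{x\in U}\nu|w|=o(1).
\]
Thus $\E[W|\eta]=\sum_Uw(x)\eta(x)+o(1)$ in $L^2$. When $\eta(U)\ne1$, the square of this sum is at most $2(\eta(U)-1)\sum_Uw(x)^2\eta(x)$. The latter variable is non-negative and has mean $2\nu(U)\sum_U\nu w^2=o(1)$. Hence
\begin{equation}\label{eq:W}
\E[W|\eta]\,\one\{\eta(U)\ne1\}=o(1)\quad\text{in }L^2 .
\end{equation}
Put $B_0=B\one\{\eta(U)\ne1\}$ and $V=\sum_ib_i\one\{X_i(U)=\eta(U)=1\}$. A term $b_i$ appears in $B-B_0-V$ only if another part has a point in $U$. So $\E|B-B_0-V|\le6\nu(U)=o(1)$.

$(iii)$ \emph{Exactly one point in $U$.} For $x\in U$ let $C_x=\{\eta(U)=\eta(x)=1\}$ and $H(x)=\E[\,|V|\mid C_x]$. Then $\sum_U\PP(C_x)H(x)\le6$. Given $C_x$, the point $x$ goes to part $i$ with probability $\pi_i$, independently of the points outside $U$, and $V$ is then a function of the restriction of $X_i$ to $S\setminus U$. By (\ref{eq:var}) on $S\setminus U$ and the convexity of the variance, every square integrable function $Y$ of $V$ satisfies
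\begin{equation}\label{eq:Cx}
\Var\bigl(\E[Y|\eta]\bigm|C_x\bigr)\le\bp\,\E[Y^2|C_x].
\end{equation}

Let $V_1=V\one\{|V|\le MH(x)\}$ on $C_x$, and $V_1=0$ off these events. Put $V_2=V-V_1$ and $v(x)=\E[V_1|C_x]$. By (\ref{eq:Cx}),
\[
\E\Bigl|\E[V_1|\eta]-\sum_Uv(x)\one_{C_x}\Bigr|\le6M\sqrt{\bp}=o(1).
\]
The variable $\eta(x)-\one_{C_x}$ is non-negative with mean $(e^{\nu(U)}-1)\PP(C_x)$, and $|v|\le H$. So we may replace $\one_{C_x}$ by $\eta(x)$ at a cost $o(1)$. Together with $(i)$, this gives an affine function $\ell$ with
\begin{equation}\label{eq:ell}
\E\bigl|\E[A+V_1|\eta]-\ell\bigr|=o(1).
\end{equation}
Next, $\E[\sqrt{|V_2|}\mid C_x]\le(H(x)/M)^{1/2}$, and so (\ref{eq:Cx}) yields
\begin{equation}\label{eq:V2}
\E\bigl(\E[\sqrt{|V_2|}\mid\eta]^2\bigr)\le6(1/M+\bp)=o(1).
\end{equation}

$(iv)$ \emph{The remainder.} Put $R=B_0+V_2$, so that $G=A+V_1+R+o(1)$ in $L^1$. By (\ref{eq:W}), (\ref{eq:V2}) and the Cauchy--Schwarz inequality,
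\[
\E\min(|f|,|R|)\le\E\Bigl[\sqrt{|f|}\;\E[\sqrt{|R|}\mid\eta]\Bigr]=o(1).
\]
Where $R\ne0$, we have $V_1=0$ and some $b_i\ne0$. Since $|f|+|R|\le|f-R|+2\min(|f|,|R|)$, it follows that
\[
|f-A-V_1|+|R|\le|f-A-V_1-R|+2\min(|f|,|R|)+2|A|\one\{R\ne0\}.
\]
Take expectations and use (\ref{eq:A}), Jensen's inequality and (\ref{eq:ell}). We obtain
\[
\E|f-\ell|+\E|R|\le\E|f-G|+o(1).
\]
Finally $\E G=0$ gives $|\E\ell|\le\E|R|+o(1)$. So $I(h)=\ell-\E\ell$ has the required property.
\eop

\begin{lem}\label{lem:back}
Let $P=(1+f)\Pi_\nu$ be a probability law, and let $\E|I(h)|\le a$ with $0<a\le1$. Then $2\delta(P)\le\E|f-I(h)|+Ca^2$, where $C$ is absolute.
\end{lem}

\prf{Proof}
Put $\tilde h=\max(h,-1)$, and let $h_1$ and $h_2$ be its restrictions to $\{|h|\le a\}$ and $\{|h|>a\}$. By Lemma \ref{lem:sum}, $s:=\sum\nu h_1^2\le12a^2$ and $\sum\nu|h_2|\le12a$. First,
\[
\E(\mathcal E_\nu(h_1)-1-I(h_1))^2=e^s-1-s=O(a^4).
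\]
Second, let $\sigma$ be the signed measure on $\Omega$ with mass $\nu(x)h_2(x)$ at the one-point configuration $x$ and mass $-\sum\nu h_2$ at the empty one. Then $\|\sigma\|\le24a$, $\Pi_\nu*\sigma=I(h_2)\Pi_\nu$, and $\Pi_{(1+h_2)\nu}=\sum_j\Pi_\nu*\sigma^{*j}/j!$. Hence $\E|\mathcal E_\nu(h_2)-1-I(h_2)|=O(a^2)$.

The two densities are independent, and each is within $O(a)$ of $1$ in $L^1$. Their product $L=\mathcal E_\nu(\tilde h)$ therefore satisfies $\E|L-1-I(\tilde h)|=O(a^2)$.

Put $Y=\sum_x(\tilde h-h)(x)\eta(x)\ge0$, so that $I(h)=I(\tilde h)-Y+\E Y$. Where $Y>0$ we have $L=0$, and so $1+f-L\ge0$ there. Consequently
\[
\E|f-I(h)|+O(a^2)\ge\E|1+f-L+Y|-\E Y=\E|1+f-L|\ge2\delta(P).
\]
\eop

\prf{Proof of Theorem \ref{th:split}}
$(i)$ \emph{Reduction to finite $S$.} Move every point by a measurable map of finite range that displaces it by at most $1/j$, and call the resulting beam $P_j$. Then $D_\pi(P_j)\le D_\pi(P)$ and $P_j\to P$ weakly. It suffices to show that $\delta(P)\le\delta_0:=\liminf_j\delta(P_j)$, and we may assume $\delta_0<1$.

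Along a subsequence choose $\nu_j$ with $d(P_j,\Pi_{\nu_j})\to\delta_0$. The masses $\nu_j(S)$ are bounded, because the law of $|\eta|$ does not depend on $j$. Along a further subsequence $\nu_j\to\nu$ weakly, and then $\Pi_{\nu_j}\to\Pi_\nu$ weakly. Total variation is weakly lower semicontinuous, so $d(P,\Pi_\nu)\le\delta_0$.

$(ii)$ \emph{Part \textup{(a)}.} If it fails, there are $\beta>0$ and a sequence of finite sets, weights and beams with $\bp\to0$, $\delta=\delta(P)>0$ and $D_\pi(P)<(1-\beta)\delta$. Lemma \ref{lem:add} forces $\delta\to0$. Let $n\to\infty$ so slowly that $n\bp\le1$ and $n^2\delta\to0$. Merge the parts into at most $n$ groups of weight at most $2/n$. This does not increase $D_\pi(P)$, and from now on $\pi$ denotes the merged weights.

Choose a strictly positive $\nu$ with $d(P,\Pi_\nu)\le2\delta$, and a product law $Q$ with $d(\Delta_\pi P,Q)\le(1-\beta)\delta$. Then $\|Q-\Delta_\pi\Pi_\nu\|\le6\delta$. Write $P=(1+f)\Pi_\nu$, $Q_i=(1+g_i)\Pi_{\pi_i\nu}$ and $G=\sum_ig_i$. The $g_i$ are centred and $\E|g_i|\le6\delta$, so
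\[
\E\Bigl|\prod_i(1+g_i)-1-G\Bigr|\le e^{6n\delta}-1-6n\delta=o(\delta).
\]
Thus $\E|f|\le4\delta$, eventually $\E|G|\le7\delta$, and $\E|f-G|\le2(1-\beta)\delta+o(\delta)$. Lemma \ref{lem:lin}, applied after division by $7\delta$, gives $h$ with $\E|f-I(h)|\le2(1-\beta)\delta+o(\delta)$. In particular $\E|I(h)|\le6\delta$ eventually. Lemma \ref{lem:back} now gives $\delta\le(1-\beta+o(1))\delta$, a contradiction.

$(iii)$ \emph{The lower bound in \textup{(b)}.} By (a) there is an absolute integer $j$ such that $\gamma(\pi')\ge\frac12$ whenever all weights of $\pi'$ are at most $1/j$. Let $\eps=D_\pi(P)$. Some partial sum of the $\pi_i$ is within $\bp/2$ of $\frac12$. By merging, $D_{(\alpha,1-\alpha)}(P)\le\eps$ for some $\alpha$ with $(1-\bp)/2\le\alpha\le\frac12$.

Let $\pi'$ consist of $\lfloor j/\alpha\rfloor\ge2j$ weights equal to $\alpha/j$, and one smaller weight if needed. Any two parts of this splitting are separated by a union of $j$ parts of total weight $\alpha$. So every family of at least two parts divides into two non-empty subfamilies that arise, by independent randomisations, from the two sides of an $(\alpha,1-\alpha)$ splitting. The joint law of the two subfamilies is within $\eps$ of the set of product laws, and hence within $3\eps$ of the product of its two marginals.

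Induction on the size of the family gives $D_{\pi'}(P)\le3\eps j/\alpha$. Therefore $\delta(P)\le12j\eps/(1-\bp)$.

$(iv)$ \emph{The upper bound in \textup{(b)}.} Let $\eta$ be one double point at a uniform position in $[0,1]$. A Poisson process has double points only at the countably many atoms of its intensity, so $\delta(P)=1$. Consider the product law in which a part of largest weight has law $P$ and the others are empty. It is at distance $1-\bp^2$ from $\Delta_\pi P$.
\eop

\subsection{The escaping neutrons}

\prf{Proof of Lemma \ref{lem:inv}}
Define a signed kernel $\Theta$, treating the points of a configuration as labelled. It sends a configuration with $a<n$ points to each of its subconfigurations with $b$ points with weight $q^{-a}(-r)^{a-b}$. It annihilates configurations with at least $n$ points. Then $\|\Theta\sigma\|\le\kappa^n|\sigma|(|\eta|<n)$.

Start from a fixed configuration with $j$ points. The kernel $\Theta T_q$ gives a subconfiguration with $b<n$ points the weight
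\[
r^{j-b}\sum_{i<n-b}(-1)^i\binom{j-b}{i}.
\]
For $j<n$ this equals $\one\{b=j\}$, so the configuration is recovered exactly. For $j\ge n$ its absolute value is $r^{j-b}\binom{j-b-1}{n-b-1}\le r^{j-b}\binom{j-b}{n-b}$. If $Z$ is binomial with parameters $j$ and $q$, the total absolute weight is then at most
\[
\sum_{b<n}\binom jb\binom{j-b}{n-b}r^{j-b}=\binom jnr^{j-n}\{(1+r)^n-1\}=(\kappa^n-q^{-n})\,\PP(Z=n).
\]
Also $1\le q^{-n}\PP(Z\ge n)$. Integrating over the configuration gives
\[
\|P-\Theta T_qP\|\le\kappa^n\,T_qP(|\eta|\ge n),
\]
and the same holds for $P'$. With $\sigma=T_qP-T_qP'$ we obtain
\begin{align*}
\|P-P'\|&\le\kappa^n\bigl\{|\sigma|(|\eta|<n)+T_qP(|\eta|\ge n)+T_qP'(|\eta|\ge n)\bigr\}\\
&\le\kappa^n\bigl\{\|\sigma\|+2T_qP'(|\eta|\ge n)\bigr\}.
\end{align*}
\eop

In the examples below the points are, given their number, independent with a fixed law on $S$. The distance between two such beams is the distance between their count distributions. Thinning replaces a generating function $F(z)$ by $F(r+qz)$.

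\medskip
\prf{Proof of (\ref{eq:even})}
The signed measure $(-1)^{|\eta|}\Pi_\nu$ has generating function $e^{-N(1+z)}$, so $T_q$ maps it to $e^{-2m}(-1)^{|\eta|}\Pi_{q\nu}$. Hence
\[
T_qP_a-\Pi_{q\nu}=\frac{ae^{-2m}}{1+e^{-2N}}\bigl((-1)^{|\eta|}-e^{-2qN}\bigr)\Pi_{q\nu}.
\]
The bracket is centred under $\Pi_{q\nu}$ and has variance at most one. With (\ref{eq:trivial}), this proves the first inequality.

Now consider a Poisson law with mean count $\lambda$. If $\lambda\ge N/2$, then $(-1)^{|\eta|}$ has mean at most $e^{-N}$ under that law and at least $a$ under $P_a$. If $\lambda<N/2$, use $P_a\le2\Pi_\nu$ and Chebyshev's inequality for the event $\{|\eta|>3N/4\}$. The distance is then at least $1-40/N\ge\frac12$.
\eop

\prf{Proof of Theorem \ref{th:bright}}
For (a), use (\ref{eq:even}) with $a=\min(1,2e^{2m}\eps)$, and note that $e^{-N}=o(a)$.

For (b), let $\E_P|\eta|\le N$ and $\Dep(P)\le\eps$. By Corollary \ref{cor:det} there is a $\nu$ with
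\[
d(T_qP,\Pi_{q\nu})\le\eps':=(1+1/N)\,\eps/\gamma(\pi),
\]
and $\eps'\to0$. Let $Z$ be Poisson with mean $\lambda=q\nu(S)$. Couple $Z$ with the detected count so that they differ with probability at most $\eps'$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mean}
N\ge\lambda-(\eps'\E Z^2)^{1/2}\ge\lambda-(\lambda+1)\sqrt{\eps'}.
\end{equation}
By Lemma \ref{lem:inv}, for every $n\ge1$,
\begin{equation}\label{eq:upper}
\delta(P)\le\kappa^n\{\eps'+\PP(Z\ge n)\}.
\end{equation}
Fix $s>0$ and take $n=\lceil(1+s)N\rceil$. By (\ref{eq:mean}), $\lambda\le(1+o(1))N$ uniformly in $P$. So $\PP(Z\ge n)$ is exponentially small in $N$, and therefore $o(\eps)$. Since $r=m/N$ with $m$ bounded, $\kappa^n=\exp\{2m(1+s)+o(1)\}$. Letting $s\to0$ proves (b).

If $m$ is bounded and $p\to0$, then $\bp=p/q\to0$. So $\gamma(\pi)\to1$, and the last statement follows from (a) and (b).
\eop

\prf{Proof of Corollary \ref{cor:layers}}
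The condition on $k_N$ says that $m$ is bounded. If it holds, apply Theorem \ref{th:bright}(b) with $\eps=\max(\Dep(P_N),1/N)$. Otherwise $m\to\infty$ along a subsequence. Use the beam in (\ref{eq:even}) with $a=1$ along that subsequence, and a Poisson beam elsewhere.
\eop

\prf{Proof of Theorem \ref{th:fixed}}
Put $\Lambda=\log(1/\eps)/\log\log(1/\eps)$ and fix $s\in(0,1)$.

For the upper bound use (\ref{eq:mean}) and (\ref{eq:upper}). For small $\eps$ we have $\lambda\le N+1$. With $n=\lceil(1+s)\Lambda\rceil$, Stirling's formula gives $\PP(Z\ge n)\le(N+1)^n/n!\le\eps$. Hence $\omega(\eps)=O(\eps\kappa^{(1+s)\Lambda})$.

For the lower bound take $n=\lfloor(1-s)\Lambda\rfloor$ and
\[
F(z)=e^{N(z-1)/2}+\eps\Bigl\{\Bigl(\frac{z-r}{q}\Bigr)^n-1\Bigr\}.
\]
The coefficients of the second term are at most $\eps(\kappa^n+1)=\eps^{1-o(1)}$ in absolute value. Those of the first term, up to degree $n$, are at least $\eps^{1-s+o(1)}$. Also $F(1)=1$ and $F'(1)=N/2+\eps n/q$. So for small $\eps$, $F$ is the generating function of the count of a beam $P$ with mean at most $N$. Since
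\[
F(r+qz)=e^{qN(z-1)/2}+\eps(z^n-1),
\]
we have $\Dep(P)\le\delta(T_qP)\le\eps$.

Let $\Pi$ be any Poisson law, with mean count $\lambda$, and put $b=\|P-\Pi\|$. Comparing generating functions at $z=r$ gives $|e^{-q\lambda}-e^{-qN/2}|\le b+\eps$. Raising to the power $2/q$ gives $|e^{-2\lambda}-e^{-N}|\le2(b+\eps)/q$. Comparing at $z=-1$ now yields
\[
\eps(\kappa^n-1)\le b+2(b+\eps)/q .
\]
Thus $\omega(\eps)\ge c\,\eps\kappa^{(1-s)\Lambda}$ for small $\eps$, with $c>0$ depending only on $q$. As $s$ is arbitrary, the theorem follows.
\eop

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anevski, D., Hall-Wilton, R., Kanaki, K. \& Pastukhov, V. (2016). A stochastic process approach to multilayer neutron detectors. arXiv:1612.01934.
\item Anevski, D. \& Pastukhov, V. (2018). Estimating the distribution of marks of a homogeneous marked Poisson process. arXiv:1808.09448.
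\item Assun\c{c}\~ao, R. M. \& Ferrari, P. A. (2007). Independence of thinned processes characterizes the Poisson process: an elementary proof and a statistical application. \textit{TEST} \textbf{16}, 333--345.
\item Bao, Z., Helsen, J. \& Nguyen, T. (2026). Fully tolerant product state testing and closest product state learning. arXiv:2610.01979.
\item Bri\"et, J., Castro-Silva, D., Walter, M. \& Witteveen, F. (2026). Testing bosonic and fermionic Gaussian states with a constant number of copies. arXiv:2610.06794.
\item Fichtner, K.-H. (1975). Charakterisierung Poissonscher zuf\"alliger Punktfolgen und infinitesemale Verd\"unnungsschemata. \textit{Math. Nachr.} \textbf{68}, 93--104.
\item Harrow, A. W. \& Montanaro, A. (2013). Testing product states, quantum Merlin--Arthur games and tensor optimization. \textit{J. ACM} \textbf{60}, article 3.
\item Iyer, V., O'Gorman, B., Parekh, O., Thompson, K. \& Zhao, A. (2026). Optimal testing of fermionic and bosonic Gaussian states. arXiv:2609.39113.
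\item Johnson, W. B. \& Schechtman, G. (1989). Sums of independent random variables in rearrangement invariant function spaces. \textit{Ann. Probab.} \textbf{17}, 789--808.
\item Kiss, T., Herzog, U. \& Leonhardt, U. (1995). Compensation of losses in photodetection and in quantum-state measurements. \textit{Phys. Rev. A} \textbf{52}, 2433--2435.
\item Lukacs, E. \& Beer, S. (1975). Stability theorem for a characterization of the Poisson distribution. \textit{Theory Probab. Appl.} \textbf{19}, 656--668.
\item Moran, P. A. P. (1952). A characteristic property of the Poisson distribution. \textit{Proc. Cambridge Philos. Soc.} \textbf{48}, 206--207.
\item Nehring, B. (2014). A characterization of the Poisson process revisited. \textit{Electron. Commun. Probab.} \textbf{19}, no.\ 68.
\item Panaretos, J. \& Shimizu, R. (1985). On the stability of a characterization of the Poisson distribution. \textit{Theory Probab. Appl.} \textbf{29}, 787--791.
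\item Soleimanifar, M. \& Wright, J. (2022). Testing matrix product states. \textit{Proc. ACM--SIAM Symposium on Discrete Algorithms}. arXiv:2201.01824.
\item Walls, D. F. \& Milburn, G. J. (1985). Effect of dissipation on quantum coherence. \textit{Phys. Rev. A} \textbf{31}, 2403--2408.
\end{list}

\end{document}
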